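\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\mathrm{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Heterogeneous coefficients and known copulas]{Heterogeneous Coefficients, Known Copulas, and Identification of Distributional Effects of Multiple Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributional effects of multiple treatments depend on how individual responses to the treatments are related. We study an outcome that is linear in dummy treatment variables. Given controls, the heterogeneous coefficients are independent of treatments and have a known copula. Their unknown marginal distributions are bounded below, and either have atoms at their lower bounds or are analytic to the right of every point. We find an index $\kappa(X)$ of the observed treatment combinations that measures exactly how much dependence they can tolerate: distributional effects are identified for every copula whose density varies by a factor less than $\Gamma$ if, and only if, $\kappa(X)\geq\Gamma$ with probability one. The conditional nonsingularity condition of \citet{NS} is $\kappa(X)>1$. Identification for every regular copula, a class that includes the nondegenerate Gaussian copulas, is equivalent to $\kappa(X)=\infty$, a sign nonsingularity condition. Without the lower bounds, arbitrarily weak dependence can leave the outcome distribution unidentified for any combination that lacks common support.
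\end{abstract}

\maketitle

\noindent\textsc{Keywords}: Multiple treatments; Heterogeneous coefficients; Copula; Deconvolution; Quantile treatment effect; Conditional nonsingularity; Sign nonsingularity.

\section{Introduction}

Treatments that can be given in combination are common in program evaluation and in medicine, and often only a few of the possible combinations occur among units with given characteristics. In the heterogeneous coefficients model of \citet{NS}, the outcome is a baseline plus the individual effects of the treatments received. They show that average effects are identified exactly when the second moment matrix of the regressors is nonsingular given the controls. They also show that this condition identifies distributional and quantile effects of treatment combinations on a continuous outcome, provided all the coefficients are increasing functions of one unobservable.

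This scalar heterogeneity restriction specifies the copula of the coefficients and leaves their marginal distributions free. So does the other restriction in common use, mutual independence \citep{BH,HSC,GG}. In both cases identification reduces to linear algebra, because quantile functions add in the first case and logarithms of transforms add in the second. A researcher who finds neither restriction plausible would like to specify another copula, and to vary it in a sensitivity analysis. The marginals must then be recovered from a system of nonlinear deconvolution equations. We ask which treatment combinations have to be observed for this system to have a unique solution, a question that does not appear to have been studied.

We give necessary and sufficient conditions when the coefficients are bounded below, and either have atoms at their lower bounds or have distribution functions that are analytic to the right of every point. Our first main result is an exact threshold. The combinations observed at each value of the controls determine a number $\kappa$, and identification holds for all copulas whose density varies by a factor less than $\kappa$, but not for all copulas within any larger factor. Conditional nonsingularity only says that $\kappa>1$. With two treatments observed separately and together, and no untreated units, $\kappa=\sqrt{2}$. Our second main result is that identification for all regular copulas, as defined below, is equivalent to the design having full rank whatever positive numbers replace its nonzero entries. With mutually exclusive treatments this is common support, so the deconvolution argument of \citet{HSC} extends, for our marginals, from independence to every regular copula. We also show that the lower bounds cannot be dropped.

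\section{Modeling of Dependent Treatment Effects}

\subsection{Modeling framework}

There are $T\geq 1$ treatments, indexed by $t\in\T=\{1,\dots,T\}$. The vector $D$ has component $D(t)$ equal to one for a unit that receives treatment $t$, and to zero otherwise. We call each $d\in\{0,1\}^{T}$ a regime, and write $0_T$ for no treatment and $e_t$ for treatment $t$ alone. Following \citet{NS}, the outcome is
\begin{equation}\label{eq:model}
Y=p(D)^{\tr}\beta,\qquad p(D)=\{1,D(1),\dots,D(T)\}^{\tr},\qquad \beta=(\beta_0,\dots,\beta_T)^{\tr}.
\end{equation}
Let $\T_0=\{0\}\cup\T$ and $I(d)=\{0\}\cup\{t:d(t)=1\}$, so that $p(d)^{\tr}\beta=\sum_{t\in I(d)}\beta_t$. For an observed vector of controls $X$, the regimes observed at $X=x$ are
\[
\D(x)=\{d:\Pr(D=d\mid X=x)>0\}.
\]
Let $F_t(\cdot\mid x)$ be the distribution function of $\beta_t$ given $X=x$, and let $q_t(u\mid x)=\inf\{y:F_t(y\mid x)\geq u\}$.

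\begin{assumption}\label{as:copula}
For a known copula $C_X$, which may depend on $X$,
\[
\beta_t=q_t(U_t\mid X)\quad(t\in\T_0),\qquad (U_0,\dots,U_T)\mid D,X\sim C_X .
\]
\end{assumption}

This assumption says that $\beta$ is independent of $D$ given $X$, and that a conditional copula of $\beta$ is known. Scalar heterogeneity is the comonotone copula, $U_0=\dots=U_T$.

We call a copula \emph{regular} if every subvector $(U_t)_{t\in I}$ has a density $c_I$ that is bounded, and bounded away from zero, on each compact subset of $(0,1)^{I}$. Gaussian and Student copulas with nonsingular correlation matrices are regular, as are Clayton copulas with positive parameter. For a copula $C$ with density $c$, we measure dependence by
\[
\gamma(C)=\frac{\operatorname{ess\,sup}c}{\operatorname{ess\,inf}c}\in[1,\infty],
\]
and we set $\gamma(C)=\infty$ if there is no density. Independence is $\gamma(C)=1$. Bounds on $c$ are inherited by every $c_I$, so a copula with $\gamma(C)<\infty$ is regular.

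We call a function \emph{right-analytic} if, for every $y$, it coincides on some interval $[y,y+\eps)$ with a convergent power series centered at $y$.

\begin{assumption}\label{as:floor}
With probability one, the support of each $F_t(\cdot\mid X)$ has a finite, unknown, lower endpoint. One of the following is maintained for all $t\in\T_0$: (a) this endpoint is an atom; (b) $F_t(\cdot\mid X)$ is right-analytic.
\end{assumption}

Version (a) places no restriction on the rest of the distribution, and covers counts and expenditures with a mass point at zero. Version (b) allows for continuous outcomes. It covers histogram and spline densities, exponential, Pareto and truncated normal distributions, distributions on the nonnegative integers, and finite mixtures of these. Neither version requires moments. Upper bounds can replace the lower bounds, upon changing the sign of $Y$.

The lower endpoints may be negative. They are nonetheless restrictive, because under a regular copula the support of $\beta$ given $X$ is the product of the marginal supports. For example, if every potential outcome has lower endpoint zero, then all treatment effects are nonnegative, as in \citet{Manski}.

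\subsection{The structural functions}

The distribution and quantile structural functions \citep{IN} are
\[
G(y,d)=\Pr\{p(d)^{\tr}\beta\leq y\},\qquad Q(\tau,d)=\inf\{y:G(y,d)\geq\tau\}.
\]
The distributional and quantile treatment effects are $G(y,d)-G(y,0_T)$ and $Q(\tau,d)-Q(\tau,0_T)$, for all $y$, all $\tau\in(0,1)$ and all regimes $d$, observed or not. They are determined by the distribution of $\beta$ given $X$, which also gives the distribution of individual treatment effects.

We hold the distribution of $(D,X)$ fixed throughout. An object is \emph{identified} for $C_X$ if it takes the same value under any two collections of marginals that satisfy the maintained assumptions and, combined with $C_X$, generate the same distribution of $(Y,D,X)$. By Assumption \ref{as:copula}, what the data reveal at $X=x$ is the distribution of each of the sums
\[
\sum_{t\in I(d)}q_t(U_t\mid x),\qquad d\in\D(x).
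\]

\section{Identification Analysis}

\subsection{Main results}

For $v\in\mathbb{R}^{T+1}$, let $v^{+}$ and $v^{-}$ be its componentwise positive and negative parts. For $1\leq\Gamma<\infty$, say that $v$ is \emph{$\Gamma$-balanced} at $x$ if
\begin{equation}\label{eq:balanced}
p(d)^{\tr}v^{+}\leq\Gamma\,p(d)^{\tr}v^{-},\qquad p(d)^{\tr}v^{-}\leq\Gamma\,p(d)^{\tr}v^{+},\qquad d\in\D(x).
\end{equation}
By the intermediate value theorem, this holds exactly when there are weights such that
\begin{equation}\label{eq:weights}
\sum_{t\in I}w_{I,t}v_t=0,\qquad w_{I,t}\in[1,\Gamma],\qquad I=I(d),\ d\in\D(x).
\end{equation}
Define
\[
\kappa(x)=\min\{\Gamma\geq1:\text{some }v\neq0\text{ is }\Gamma\text{-balanced at }x\},
\]
with $\kappa(x)=\infty$ if there is no such $\Gamma$. The minimum is attained by compactness of the unit sphere. Thus $\kappa(x)$ is the least factor by which the nonzero entries of the matrix with rows $p(d)^{\tr}$, $d\in\D(x)$, must be distorted for its columns to become linearly dependent. It depends on $x$ only through $\D(x)$.

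Our first main result shows that this index is the exact threshold for identification. Appendix \ref{sec:construction} contains the constructions used for necessity, and Appendix \ref{sec:proofs} contains the remaining proofs.

\begin{thm}\label{thm:threshold}
Suppose that Assumptions \ref{as:copula} and \ref{as:floor} hold. If $\gamma(C_X)<\kappa(X)$ with probability one, then the distribution of $\beta$ given $X$ is identified. Furthermore, for each $\Gamma\in(1,\infty]$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa(X)\geq\Gamma$ with probability one;
\item[(ii)] the distribution of $\beta$ given $X$ is identified for every $C_X$ such that $\gamma(C_X)<\Gamma$ with probability one;
\item[(iii)] the distributional treatment effects are identified for every such $C_X$;
\item[(iv)] the quantile treatment effects are identified for every such $C_X$.
\end{enumerate}
\end{thm}

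The reason that $\kappa$ appears is simplest under version (a). Consider the first point, measured from the lower endpoints, at which two collections of marginals disagree. The discrepancy in the outcome distribution of a regime is there a weighted sum of rescaled discrepancies in the marginals, and the weights are averages of the copula density. Under independence all weights equal one, and conditional nonsingularity rules out cancellation. Under dependence the weights vary across regimes, as in \eqref{eq:weights}. The necessity part shows that cancellation at this one point can always be extended to exact equality of the entire outcome distributions, using arbitrarily little additional dependence.

For an example, let $T=2$ and $\D(x)=\{e_1,e_2,e_1+e_2\}$, so that two treatments are observed separately and together. Conditional nonsingularity holds. A nonzero $\Gamma$-balanced vector is proportional to $(1,-a,-b)$ with $a,b\geq1/\Gamma$ and $a+b\leq\Gamma$. This requires $\Gamma\geq\sqrt2$, and $a=b=1/\sqrt2$ attains the bound. Hence $\kappa(x)=\sqrt2$. The distribution of the untreated outcome is identified for every copula whose density varies by a factor of at most $1.41$, but not for every copula whose density varies by a factor of at most $1.42$. The same index arises with an untreated group, for $T=3$ and $\D(x)=\{0_T,e_1+e_2,e_1+e_3,e_1+e_2+e_3\}$.

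The next result describes the two extreme values of $\kappa$ and bounds it in between. Let $\theta(x)=\{\kappa(x)-1\}/\{\kappa(x)+1\}$, with $\theta(x)=1$ when $\kappa(x)=\infty$. Let $\lambda_{\min}(x)$ and $\lambda_{\max}(x)$ be the extreme eigenvalues of $E\{p(D)p(D)^{\tr}\mid X=x\}$.

\begin{thm}\label{thm:index}
For each $x$, the following hold.
\begin{enumerate}
\item[(i)] $\kappa(x)>1$ if, and only if, $E\{p(D)p(D)^{\tr}\mid X=x\}$ is nonsingular. Moreover, $\theta(x)\geq\{\lambda_{\min}(x)/\lambda_{\max}(x)\}^{1/2}$.
\item[(ii)] $\kappa(x)=\infty$ if, and only if, $0_T\in\D(x)$ and there are no disjoint sets $A,B\subseteq\T$, not both empty, such that every regime in $\D(x)$ uses treatments from both sets or from neither.
\item[(iii)] If $\D(x)$ has $n\geq1$ regimes other than $0_T$, each with at least $k$ treatments, then $\theta(x)\leq\{2\log(2n)/k\}^{1/2}$.
\end{enumerate}
\end{thm}

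We refer to $\kappa(X)=\infty$ as \emph{conditional sign nonsingularity}. It holds when $\D(X)$ contains a triangular design, that is, $0_T$ together with, for each $t$, a regime whose highest-numbered treatment is $t$. Indeed, the lowest-numbered element of $A\cup B$ then appears in some regime without any other element of $A\cup B$. Giving treatments one at a time and adding them in sequence are both triangular. In contrast, by part (iii), designs made of large bundles have $\kappa$ close to one unless the number of regimes is exponential in the size of the bundles.

Many familiar copulas have $\gamma(C)=\infty$. Our second main result covers the regular ones.

\begin{thm}\label{thm:sign}
Suppose that Assumptions \ref{as:copula} and \ref{as:floor} hold. Then the distribution of $\beta$ given $X$ is identified for every regular $C_X$ if, and only if, $\kappa(X)=\infty$ with probability one. If this condition fails, the regular copulas for which neither the distributional nor the quantile treatment effects are identified are dense, in the uniform metric, in the set of all copulas.
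\end{thm}

In particular, for a design that is nonsingular but not sign nonsingular, point identification holds under scalar heterogeneity and fails for copulas arbitrarily close to it. The failure is not caused by discreteness. When the untreated regime is observed, the counterexamples for version (b) of Theorems \ref{thm:threshold} and \ref{thm:sign} can be given continuous outcomes; see Lemma \ref{lem:threshold}.

For some important designs the two kinds of nonsingularity coincide.

\begin{thm}\label{thm:exclusive}
Suppose that Assumptions \ref{as:copula} and \ref{as:floor} hold, with $C_X$ regular. Suppose also that either the treatments are mutually exclusive, or $\Pr(D=0_T\mid X)>0$ with probability one and no unit receives more than two treatments. Then the distribution of $\beta$ given $X$ is identified if, and only if, $E\{p(D)p(D)^{\tr}\mid X\}$ is nonsingular with probability one.
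\end{thm}

With mutually exclusive treatments, conditional nonsingularity means that each of $0_T,e_1,\dots,e_T$ has positive probability given $X$ \citep[Theorem 3]{NS}. For a binary treatment, Theorem \ref{thm:exclusive} therefore says that, under Assumption \ref{as:floor}, overlap and any known regular copula between the baseline and the gain identify the joint distribution of the two potential outcomes.

\subsection{Extensions}

The sufficiency results hold in slightly greater generality than stated. Under version (a), the proof gives uniqueness among all marginals, because a competitor inherits the lower bounds and the atoms from the data. Under version (b), the proof uses only that the difference of two distribution functions, shifted to start at zero, does not change sign immediately to the right of any point. Any family with this property, such as the lognormal or the Weibull family, can replace the right-analytic one.

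Effects on the treated require no new argument. For a regime $d'$ of positive probability, the distribution of $\beta$ given $D=d'$ is the average of its distribution given $X$ with respect to that of $X$ given $D=d'$. Theorems \ref{thm:threshold} and \ref{thm:sign} therefore hold for this subpopulation, with the same proofs, when probabilities are taken conditional on $D=d'$.

One may ask whether thin tails could replace the lower bounds. Under independence they can: if the marginals have exponentially decreasing tails, their cumulant generating functions solve a linear system, and conditional nonsingularity suffices. The next result shows that this does not extend to any neighborhood of independence.

\begin{thm}\label{thm:nofloor}
Suppose that Assumption \ref{as:copula} holds, and that the marginals are either unrestricted or restricted to be integer valued with exponentially decreasing tails. Let $\Gamma>1$ and let $d$ be a regime. Then $G(\cdot,d)$ is identified for every $C_X$ with $\gamma(C_X)<\Gamma$ if, and only if, $\Pr(D=d\mid X)>0$ with probability one.
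\end{thm}

Without the lower bounds, even observing all of the other $2^{T}-1$ regimes does not guarantee identification for the remaining one. Under Assumption \ref{as:floor}, $T+1$ well chosen regimes identify all $2^{T}$, for every regular copula.

\section{Discussion}

The index $\kappa(X)$ depends only on which regimes have positive probability given the controls, so the conditions above can be examined without outcome data and can be imposed by design. Designs that are equally able to identify average effects can differ widely in the dependence they tolerate. For a sensitivity analysis across copulas, our results favor including an untreated group and a triangular set of regimes.

The closest earlier results concern two particular copulas. \citet[Theorem 4(ii)]{NS} treat the comonotone copula, and need no lower bounds. \citet{BH} and \citet{HSC} treat independence, as do \citet[Section 3.1]{GG}, who allow for several regressors with a triangular set of support points under moment determinacy conditions. For dummy regressors, Theorem \ref{thm:sign} extends identification in triangular designs to all regular copulas and finds every design with this property. Our conditions on the marginals differ from theirs, and Theorem \ref{thm:nofloor} shows that moment determinacy is no longer enough once independence is relaxed. \citet{HH} leave dependence unrestricted and study moments of the coefficients. \citet{Liang} selects a coupling of two potential outcomes whose marginals are already identified, and \citet{KI} use restrictions on the joint support of potential outcomes. Here the marginals are the unknowns. The idea of recovering marginals under an assumed copula is familiar from competing risks \citep{ZK}, where one observes a minimum and its index rather than a sum.

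The matrix notions we use are not new. Sign nonsingularity originates in the qualitative comparative statics of \citet{Samuelson}, and $\kappa(x)=\infty$ says that the transpose of the design matrix is an $L$-matrix \citep{KLM,BS}. Theorem \ref{thm:index}(ii) specializes the standard characterization of such matrices. The equivalence of \eqref{eq:balanced} and \eqref{eq:weights} is a case of the criterion of \citet{OP}, and $\theta(x)$ is a componentwise distance to singularity \citep[cf.][]{PR}. Representing changes that leave given projections unaltered by polynomials is standard in discrete tomography \citep{HT}. Our contribution is to show that these matrix quantities are the exact identification thresholds in model \eqref{eq:model}.

Our necessity statements concern classes of copulas. They do not say that a particular copula with $\gamma(C)\geq\kappa$ fails, that failure is typical, or that the identified set is large when it occurs. Finding the exact condition for one given copula in a general design remains open. So does estimation, which may be difficult because the identification argument starts from the lower endpoints.

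\appendix

\section{Observationally equivalent models with a common copula}\label{sec:construction}

In both appendices we suppress $x$ when it is fixed. We compare two collections of marginals $F_t$ and $\wt F_t$, with quantile functions $q_t$ and $\wt q_t$, under the same copula, and write
\[
S_I=\sum_{t\in I}q_t(U_t),\qquad \wt S_I=\sum_{t\in I}\wt q_t(U_t).
\]
A set $I$ is \emph{observed} if $I=I(d)$ for some $d\in\D$.

Both constructions round one random vector in two ways. For each $t\in\T_0$, let $K_t$ be a set of labels, each an integer or a half-integer $j+1/2$. Let $\mu$ be a strictly positive function on $K_0\times\dots\times K_T$ with finite sum $Z$ and marginal sums $\mu_t$. We call the elements $k$ of this product cells. Divide $(0,1)$ into intervals, open on the left and closed on the right, of lengths $\mu_t(k_t)/Z$, in increasing order of $k_t\in K_t$. Let $k_t(u)$ be the label of the interval containing $u$. Then
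\begin{equation}\label{eq:checker}
c(u)=\frac{Z^{T}\mu(k)}{\prod_{t\in\T_0}\mu_t(k_t)},\qquad k_t=k_t(u_t),
\end{equation}
is a copula density under which the labels have distribution $\mu/Z$.

Let $b_t$ and $\wt b_t$ be maps on $K_t$ that leave integers fixed and round each half-integer to its two neighboring integers, one map rounding down and the other up. Both maps are nondecreasing, so $q_t(u)=b_t\{k_t(u)\}$ and $\wt q_t(u)=\wt b_t\{k_t(u)\}$ are quantile functions. With $z^{n}=\prod_t z_t^{n_t}$, put
\[
\Delta(z)=\sum_k\mu(k)\{z^{b(k)}-z^{\wt b(k)}\}.
\]
For $J\subseteq\T_0$ and complex $\zeta$ with $|\zeta|=1$, let $\zeta_J$ be the vector with components $\zeta$ on $J$ and $1$ elsewhere. By uniqueness of characteristic functions, $S_J$ and $\wt S_J$ have the same distribution if, and only if, $\Delta(\zeta_J)=0$ for all such $\zeta$.

For $t\in I\subseteq\T_0$, where $I$ need not contain $0$, define
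\[
P_{I,t}(z)=\prod_{s\in I\setminus\{t\}}(1-z_s)\prod_{s\notin I}(z_s-z_t).
\]
If $t\in J$, any element of $I\setminus J$ or of $J\setminus I$ gives a vanishing factor at $\zeta_J$. Hence
\begin{equation}\label{eq:selector}
P_{I,t}(\zeta_J)=(1-\zeta)^{T}\one(I=J),\qquad t\in I\cap J.
\end{equation}

\begin{lem}\label{lem:threshold}
Let $\D$ be a nonempty set of regimes with index $\kappa<\infty$, and let $\Gamma>\kappa$. There are a copula $C$ with $\gamma(C)<\Gamma$ and two collections of marginals on the nonnegative integers, with atoms at zero, such that:
\begin{enumerate}
\item[(i)] $S_I$ and $\wt S_I$ have the same distribution for every observed $I$;
\item[(ii)] for some regime $d$, they have the same distribution for exactly one of $I=I(d)$ and $I=\{0\}$.
\end{enumerate}
If $\gamma(C)<\Gamma$ is weakened to $\gamma(C)<\infty$, then $C$ can be taken arbitrarily close, uniformly, to any given copula. In either case, if $0_T\in\D$, then $F_0=\wt F_0$ can instead be taken continuous and piecewise linear, with knots at the nonnegative integers.
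\end{lem}

\begin{proof}
Take a $\kappa$-balanced $v\neq0$, and weights $w_{I,t}\in[1,\kappa]$ satisfying \eqref{eq:weights} for the observed sets. Put $w_{I,t}=1$ for all other sets $I\subseteq\T_0$. We may assume $w_{\{t\},t}=1$ for all $t$, because the only singleton that can be observed is $\{0\}$, in which case $v_0=0$.

\emph{Step 1: a power series with controlled coefficients.} For $r\in(0,1)$, let $f(n)=(1-r)r^{n}$, $n\geq0$, and $\phi(\zeta)=\sum_nf(n)\zeta^{n}=(1-r)/(1-r\zeta)$. Define
\[
H_t(z)=\sum_{I\ni t}w_{I,t}P_{I,t}(z)\prod_{s\neq t}\phi(z_s).
\]
Let $g(n)=\one(n\geq1)/r$. The coefficients of $\zeta^n$ in $\zeta\phi(\zeta)$ and $(1-\zeta)\phi(\zeta)$ are $f(n)g(n)$ and $f(n)\{1-g(n)\}$. Expand $\prod_{s\notin I}(z_s-z_t)$ according to the set $A$ of factors that contribute $-z_t$. For $0\leq j\leq T$, the coefficient of $z_t^{j}\prod_{s\neq t}z_s^{n_s}$ in $H_t$ is then
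\begin{equation}\label{eq:coef}
(-1)^{j}\binom{T}{j}h_t(j,n)\prod_{s\neq t}f(n_s),
\end{equation}
where $h_t(j,n)$ is the average, over the sets $A\subseteq\T_0\setminus\{t\}$ of size $j$, of
\begin{equation}\label{eq:inner}
\sum_{I\ni t,\ I\cap A=\emptyset}w_{I,t}\prod_{s\in I\setminus\{t\}}\{1-g(n_s)\}\prod_{s\notin I\cup A}g(n_s).
\end{equation}
As $r\to1$, \eqref{eq:inner} converges, uniformly in $n$, to the single weight $w_{I,t}$ with $I=\{t\}\cup\{s\notin A\cup\{t\}:n_s=0\}$. Choose $\eta\in(0,1)$ with $(\kappa+\eta)/(1-\eta)<\Gamma$, and fix $r$ so that
\begin{equation}\label{eq:hbounds}
1-\eta\leq h_t(j,n)\leq\kappa+\eta\qquad\text{for all }t,j,n.
\end{equation}
Since $\sum_nf(n)g(n)=1$, only the term $I=\{t\}$ of \eqref{eq:inner} survives averaging over $n$, and so
\begin{equation}\label{eq:hmean}
\sum_nh_t(j,n)\prod_{s\neq t}f(n_s)=1.
\end{equation}

\emph{Step 2: labels and masses.} Let $K_t$ consist of the nonnegative integers and, if $v_t\neq0$, of $1/2,\dots,T+1/2$. Let $b_t$ round $j+1/2$ down if $(-1)^{j}v_t>0$, and up otherwise. For $\eps>0$ put
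\[
a_t(j)=f(j),\qquad a_t(j+1/2)=\eps|v_t|\binom{T}{j},\qquad \mu(k)=h(k)\prod_{t\in\T_0}a_t(k_t).
\]
Here $h(k)=h_t\{j,(k_s)_{s\neq t}\}$ if $k_t=j+1/2$ is the only half-integer component of $k$, and $h(k)=1$ for all other cells. Cells without a half-integer do not contribute to $\Delta$. A cell whose only half-integer is $k_t=j+1/2$ has
\[
z^{b(k)}-z^{\wt b(k)}=(-1)^{j}\operatorname{sign}(v_t)(1-z_t)z_t^{j}\prod_{s\neq t}z_s^{k_s}.
\]
By \eqref{eq:coef}, the cells with exactly one half-integer together contribute
\begin{equation}\label{eq:Delta}
\eps\sum_{t\in\T_0}v_t(1-z_t)H_t(z).
\end{equation}

\emph{Step 3: canceling the remaining cells.} Let $k$ have half-integers on a set $B$ of at least two components. For $t\in B$, let $k^{(t)}$ be the cell obtained by keeping $k_t$, applying $b_s$ to the components $s<t$, and applying $\wt b_s$ to the components $s>t$. This cell has exactly one half-integer, and by telescoping
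\[
z^{b(k)}-z^{\wt b(k)}=\sum_{t\in B}\{z^{b(k^{(t)})}-z^{\wt b(k^{(t)})}\}.
\]
For every such $k$ and every $t\in B$, subtract $\mu(k)$ from the mass of $k^{(t)}$, leaving the mass of $k$ unchanged. After this modification $\Delta$ is exactly \eqref{eq:Delta}.

A cell $k'$ is modified by at most $3^{T}$ cells $k$. Each of them differs from $k'$ in at least one component. In each component $s$ where they differ, $k_s$ is a half-integer and $k'_s$ is an integer at most $T+1$, so that $a_s(k_s)/a_s(k'_s)=O(\eps)$. The modification therefore changes $h$ by $O(\eps)$, uniformly over cells, and all masses remain positive for small $\eps$.

\emph{Step 4: the copula.} The integer labels of each component have total $a_t$-weight one, and the half-integers have total weight $O(\eps)$. Since $h$ is bounded, \eqref{eq:hmean} gives $\mu_t(k_t)=a_t(k_t)\{1+O(\eps)\}$ uniformly in $k_t$, and $Z=1+O(\eps)$. The density \eqref{eq:checker} thus equals $h(k)\{1+O(\eps)\}$ uniformly. By \eqref{eq:hbounds}, $\gamma(C)<\Gamma$ for small $\eps$. All marginals have atoms at zero.

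\emph{Step 5: the outcome distributions.} The factor $1-z_t$ vanishes at $\zeta_J$ when $t\notin J$. Hence \eqref{eq:selector} and \eqref{eq:Delta} give
\[
\Delta(\zeta_J)=\eps(1-\zeta)^{T+1}\phi(\zeta)^{|J|-1}\sum_{t\in J}w_{J,t}v_t .
\]
So $S_J$ and $\wt S_J$ have the same distribution exactly when the last sum is zero, which proves (i). If $v_0\neq0$, the distributions differ for $J=\{0\}$, and (ii) holds with any $d\in\D$. If $v_0=0$, they agree for $J=\{0\}$ and differ for $J=\{0,t\}$ when $v_t\neq0$, and (ii) holds with $d=e_t$.

\emph{Step 6: the two variants.} Let $C^{0}$ be any copula, let $U^{0}\sim C^{0}$, and let $\nu$ be the distribution of $(\lfloor mU^{0}_t\rfloor)_{t\in\T_0}$ for an integer $m\geq1$. For $\rho\in(0,1)$, replace $\mu$ by $\rho\mu/Z+(1-\rho)\nu$. Since $\nu$ charges only integer cells, this multiplies $\Delta$ by a positive constant, and (i) and (ii) are preserved. Apart from a common factor, only finitely many cell masses and marginal masses change, so the new copula $C'$ has $\gamma(C')<\infty$.

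Let $\Psi$ and $\Psi_t$ be the joint and marginal distribution functions of the new labels. For $j\in\{-1,\dots,m-1\}^{T+1}$ we have $\Psi(j)=C'\{\Psi_0(j_0),\dots,\Psi_T(j_T)\}$. With $u_t=(j_t+1)/m$, we also have $|\Psi_t(j_t)-u_t|\leq\rho$ and $|\Psi(j)-C^{0}(u)|\leq\rho$. Copulas are $1$-Lipschitz in each argument, and therefore
\[
\sup_u|C'(u)-C^{0}(u)|\leq(T+2)\rho+2(T+1)/m,
\]
which can be made arbitrarily small.

Finally, if $0_T\in\D$ then $v_0=0$, so that $q_0=\wt q_0$. Add to both the relative position $V\in(0,1]$ of $U_0$ within its interval. The result is the quantile function of a continuous piecewise linear distribution function. Because the copula density is constant on cells, $V$ is uniform and independent of the labels. Adding $V$ to two integer valued sums preserves both equality and inequality of their distributions, so (i) and (ii) still hold.
\end{proof}

\begin{lem}\label{lem:nofloor}
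For every regime $d$ and every $\Gamma>1$, there are a copula with $\gamma(C)<\Gamma$ and two collections of integer valued marginals with exponentially decreasing tails, such that the outcome distributions differ for $d$ and agree for every other regime.
\end{lem}

\begin{proof}
Let $I=I(d)$, let $t$ be the largest element of $I$, and define
\[
W(z)=2^{-T}P_{I,t}(z)+(z_0-z_t)/2=\sum_{i}W_iz^{i}.
\]
At the point with $z_t=-1$ and all other components equal to one, $W=1$. Indeed, if $t=0$ the first term equals one and the second vanishes, while if $t\geq1$ the first term has the factor $1-z_0$ and the second equals one.

Now let $f(n)=r^{|n|}(1-r)/(1+r)$ for $n\in\mathbb{Z}$. Its generating function $\psi(\zeta)=(1-r)^2/|1-r\zeta|^{2}$ is positive on the unit circle. The coefficient of $z^{n}$ in $W(z)\psi(-z_t)\prod_{s\neq t}\psi(z_s)$ is $(-1)^{n_t}h(n)\prod_sf(n_s)$, where
\[
h(n)=\sum_iW_i(-1)^{i_t}\prod_{s\in\T_0}\frac{f(n_s-i_s)}{f(n_s)} .
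\]
Each ratio lies between $r^{i_s}$ and $r^{-i_s}$, so $h(n)\to1$ uniformly as $r\to1$.

Take all integers as labels, and for component $t$ all half-integers as well. Give the integer cell $n$ mass $\prod_sf(n_s)$, and give the cell obtained by adding $1/2$ to $n_t$ mass $h(n)\prod_sf(n_s)$. This is a product measure times a factor that tends uniformly to one. For $r$ near one it is therefore positive, $\gamma(C)<\Gamma$, and the marginals have exponentially decreasing tails. Let $b_t$ round $j+1/2$ down for even $j$ and up for odd $j$. Then
\[
\Delta(z)=(1-z_t)W(z)\psi(-z_t)\prod_{s\neq t}\psi(z_s).
\]
Let $J$ contain $0$. If $t\notin J$, then $J\neq I$ and $\Delta(\zeta_J)=0$. If $t\in J$, then $W(\zeta_J)=2^{-T}(1-\zeta)^{T}\one(I=J)$ by \eqref{eq:selector}. Thus $\Delta(\zeta_J)$ vanishes identically exactly when $J\neq I$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection*{Preliminary result}

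A vector is $\Gamma$-balanced for some finite $\Gamma$ exactly when, on each observed set, it either vanishes or has components of both signs. Hence $\kappa=\infty$ is equivalent to the following property:
\begin{equation}\label{eq:sign}
\text{every }v\neq0\text{ is, on some observed set, nonzero and without a change of sign.}
\end{equation}

\begin{lem}\label{lem:unique}
Let $C$ be regular, and suppose that either $\gamma(C)<\kappa$ or $\kappa=\infty$. Suppose that the $F_t$ satisfy Assumption \ref{as:floor}(a), or that the $F_t$ and the $\wt F_t$ satisfy Assumption \ref{as:floor}(b). If $S_I$ and $\wt S_I$ have the same distribution for every observed $I$, then $F_t=\wt F_t$ for all $t\in\T_0$.
\end{lem}

\begin{proof}
Write $\gamma=\gamma(C)$, and let $\|\cdot\|$ be the maximum norm. We use repeatedly that $q_t(u)\leq y$ if, and only if, $u\leq F_t(y)$, and that a regular copula gives positive probability to every box with nonempty interior.

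\emph{Step 1: the lower endpoints.} Let $\ell_t\in\mathbb{R}$ and $\wt\ell_t\in[-\infty,\infty)$ be the lower endpoints of $F_t$ and $\wt F_t$. Since every box $(0,\eps]^{I}$ has positive probability, the lower endpoints of $S_I$ and $\wt S_I$ are $\sum_{t\in I}\ell_t$ and $\sum_{t\in I}\wt\ell_t$. These agree for observed $I$. Because $\kappa>1$, every $t$ belongs to an observed set, so $\wt\ell$ is finite. Then $\ell-\wt\ell$ is $1$-balanced, and hence zero. After a shift, all lower endpoints are zero.

Put $\delta_t=F_t-\wt F_t$. Suppose, to obtain a contradiction, that $\delta=(\delta_t)$ is not identically zero, and let
\[
y_0=\inf\{y:\delta(y)\neq0\}\in[0,\infty).
\]

\emph{Step 2: an inequality for $\gamma<\infty$.} Let $\bar q_t=\max(q_t,\wt q_t)$, which is the quantile function of $\bar F_t=\min(F_t,\wt F_t)$, and let $\bar S_I=\sum_{t\in I}\bar q_t(U_t)$. For $\lambda>0$ put
\[
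L_t=\int_0^1e^{-\lambda q_t(u)}\,du=\lambda\int_0^\infty e^{-\lambda y}F_t(y)\,dy,
\]
and define $\wt L_t$ and $\bar L_t$ in the same way. Set $\alpha_t=\log(L_t/\bar L_t)\geq0$ and $\wt\alpha_t=\log(\wt L_t/\bar L_t)\geq0$, with sums $\alpha_I$ and $\wt\alpha_I$ over $t\in I$.

For observed $I$, the nonnegative variables $e^{-\lambda S_I}-e^{-\lambda\bar S_I}$ and $e^{-\lambda\wt S_I}-e^{-\lambda\bar S_I}$ have the same expectation under $C$. Their integrals with respect to Lebesgue measure on $(0,1)^I$ are therefore within a factor $\gamma$ of each other. These integrals are $(e^{\alpha_I}-1)\prod_{t\in I}\bar L_t$ and $(e^{\wt\alpha_I}-1)\prod_{t\in I}\bar L_t$. Since $1+\gamma(e^{a}-1)\leq e^{\gamma a}$ for $a\geq0$, we obtain
\begin{equation}\label{eq:alpha}
\alpha_I\leq\gamma\wt\alpha_I,\qquad\wt\alpha_I\leq\gamma\alpha_I,\qquad\text{for all observed }I\text{ and all }\lambda>0.
\end{equation}

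\emph{Step 3: version (b).} By right-analyticity there is $y_1>y_0$ such that each $\delta_t$ is either nonnegative or nonpositive throughout $(-\infty,y_1)$.

Suppose first that $\gamma<\kappa$, and let $\eta=(y_1-y_0)/3$. We have
\[
L_t-\bar L_t=\lambda\int_0^\infty e^{-\lambda y}\delta_t^{+}(y)\,dy,\qquad
\wt L_t-\bar L_t=\lambda\int_0^\infty e^{-\lambda y}\delta_t^{-}(y)\,dy,
\]
and one of these is at most $e^{-\lambda y_1}$. Also $\bar L_t\geq e^{-\lambda\eta}\bar F_t(\eta)>0$. Hence, for every $t$,
\[
\min(\alpha_t,\wt\alpha_t)\leq e^{-\lambda(y_0+2\eta)}/\bar F_t(\eta).
\]
On the other hand, the logarithm has slope at least one on $(0,1]$, so
\[
\alpha_t+\wt\alpha_t\geq\lambda e^{-\lambda(y_0+\eta)}\int_0^{y_0+\eta}|\delta_t(y)|\,dy .
\]
The integral is positive for some $t$, by the definition of $y_0$ and right-continuity. It follows that $\min(\alpha_t,\wt\alpha_t)/\|\alpha+\wt\alpha\|\to0$ as $\lambda\to\infty$, for every $t$. Along a subsequence, $(\alpha,\wt\alpha)/\|\alpha+\wt\alpha\|$ thus converges to $(v^{+},v^{-})$ for some $v\neq0$. By \eqref{eq:alpha}, $v$ is $\gamma$-balanced, contradicting $\gamma<\kappa$.

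Suppose next that $\kappa=\infty$. Apply \eqref{eq:sign} to the vector of signs of the $\delta_t$ on $(-\infty,y_1)$, where the sign is zero if $\delta_t$ vanishes there. After exchanging the two collections if necessary, there is an observed $I$ such that $\delta_s\geq0$ on $(-\infty,y_1)$ for all $s\in I$, and $\delta_t(z)>0$ for some $t\in I$ and $z<y_1$. Choose $y\in(z,y_1)$ with $\wt F_t(y)<F_t(z)$.

If $\wt S_I\leq y$, then for each $s\in I$ we have $\wt q_s(U_s)\leq y$, so that
\[
U_s\leq\wt F_s\{\wt q_s(U_s)\}\leq F_s\{\wt q_s(U_s)\}
\]
and $q_s(U_s)\leq\wt q_s(U_s)$. Thus $\wt S_I\leq y$ implies $S_I\leq y$. Moreover $S_I\leq y<\wt S_I$ on the event
\[
\wt F_t(y)<U_t\leq F_t(z),\qquad U_s\leq F_s\{(y-z)/T\}\quad(s\in I\setminus\{t\}),
\]
which has positive probability. Hence $\Pr(S_I\leq y)>\Pr(\wt S_I\leq y)$, a contradiction.

\emph{Step 4: the atoms in version (a).} Let $\pi_t=F_t(0)>0$ and $\wt\pi_t=\wt F_t(0)$. For observed $I$, equality of $\Pr(S_I=0)$ and $\Pr(\wt S_I=0)$ reads
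\begin{equation}\label{eq:atoms}
\Pr(U_t\leq\pi_t,\ t\in I)=\Pr(U_t\leq\wt\pi_t,\ t\in I).
\end{equation}
The left side is positive, so every $\wt\pi_t$ is positive. Let $\xi_t=\log(\pi_t/\wt\pi_t)$. If $\gamma<\kappa$, then $(\alpha,\wt\alpha)\to(\xi^{+},\xi^{-})$ as $\lambda\to\infty$, so $\xi$ is $\gamma$-balanced by \eqref{eq:alpha}, and $\xi=0$. If $\kappa=\infty$ and $\xi\neq0$, then by \eqref{eq:sign} one of the boxes in \eqref{eq:atoms} strictly contains the other for some observed $I$, which is impossible. In both cases $\pi=\wt\pi$.

\emph{Step 5: a linear identity for version (a).} For observed $I$ and $t\in I$, let
\[
R_{I,t}(u)=\sum_{s\in I,\,s<t}q_s(u_s)+\sum_{s\in I,\,s>t}\wt q_s(u_s).
\]
Replacing $\wt q_t$ by $q_t$ one component at a time gives, for every $y$,
\begin{equation}\label{eq:telescope}
0=\Pr(S_I\leq y)-\Pr(\wt S_I\leq y)
=\sum_{t\in I}\int\left\{\int_{\wt F_t(y-R_{I,t})}^{F_t(y-R_{I,t})}c_I(u)\,du_t\right\}du_{I\setminus\{t\}},
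\end{equation}
where the inner integral is oriented. By Step 4, $R_{I,t}=0$ exactly when $u_s\leq\pi_s$ for all $s\in I\setminus\{t\}$. Put $v_t(y)=\delta_t(y)/\pi_t$ and $\pi_I=\prod_{s\in I}\pi_s$. Let $w_{I,t}(y)$ be the average of $c_I$ over the box where $u_t$ lies between $\wt F_t(y)$ and $F_t(y)$ and $u_s\leq\pi_s$ for $s\in I\setminus\{t\}$. Set $w_{I,t}(y)=1$ if $\delta_t(y)=0$. Then \eqref{eq:telescope} becomes
\begin{equation}\label{eq:volterra}
\pi_I\sum_{t\in I}w_{I,t}(y)v_t(y)+\rho_I(y)=0,
\end{equation}
where $\rho_I(y)$ collects the integrals over the regions $R_{I,t}>0$.

The weights are finite and positive. If $\gamma<\kappa$, they all lie in $[\operatorname{ess\,inf}c,\operatorname{ess\,sup}c]$. In either case of the lemma, \eqref{eq:weights} shows that the system $\sum_{t\in I}w_{I,t}(y)v_t=0$, $I$ observed, has only the zero solution. Since $\delta=0$ below $y_0$, we have $\rho_I(y_0)=0$, and therefore $\delta(y_0)=0$.

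\emph{Step 6: continuation beyond $y_0$.} We conclude as in the uniqueness proof for Volterra equations of the second kind. Let $N(\eps)=\sup\{\|v(y)\|:y_0<y\leq y_0+\eps\}$. This is finite, and it is positive for all $\eps>0$ by the definition of $y_0$ and Step 5.

If $F_t(y_0)=1$, then $\wt F_t(y_0)=1$ and $\delta_t$ vanishes identically. For all other $t$, right-continuity gives $\eps_0>0$ and a compact interval $K\subset(0,1)$ that contains $F_t(y)$ and $\wt F_t(y)$ for $y\in[y_0,y_0+\eps_0]$. On this range the weights are bounded away from zero, because $c_I$ is bounded away from zero on $K\times\prod_{s\in I\setminus\{t\}}[\pi_s/3,\pi_s/2]$. They are at most $1/\pi_I$, because $U_t$ is uniform. The arrays of weights thus lie in a compact set on which the above system has only the zero solution; if $\gamma<\kappa$, we take for this set the arrays with entries in $[\operatorname{ess\,inf}c,\operatorname{ess\,sup}c]$. By compactness there is $\eta>0$ such that
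\begin{equation}\label{eq:lower}
\max_{I\text{ observed}}\Bigl|\pi_I\sum_{t\in I}w_{I,t}(y)v_t(y)\Bigr|\geq\eta\|v(y)\|,\qquad y_0\leq y\leq y_0+\eps_0 .
\end{equation}

It remains to bound $\rho_I(y)$ for $y_0<y\leq y_0+\eps$, where $\eps\leq\eps_0$. The inner integral in \eqref{eq:telescope} vanishes unless $y-R_{I,t}>y_0$. That forces $R_{I,t}<\eps$, and hence $u_s\leq\pi_s(\eps)\equiv\max\{F_s(\eps),\wt F_s(\eps)\}$ for all $s\in I\setminus\{t\}$. Divide the region $R_{I,t}>0$ according to the nonempty set $J=\{s\in I\setminus\{t\}:u_s>\pi_s\}$. On each part, $R_{I,t}$ depends only on $u_J$, and the inner integral, when nonzero, is over a subinterval of $K$ of length at most $N(\eps)$. Integrating out the components outside $J\cup\{t\}$ bounds the absolute contribution of this part by
\[
N(\eps)\prod_{s\in J}\{\pi_s(\eps)-\pi_s\}\ \sup\bigl\{c_{J\cup\{t\}}(u):u_t\in K,\ \pi_s\leq u_s\leq\pi_s(\eps)\ (s\in J)\bigr\}.
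\]
Only indices with $\pi_s<1$ can belong to $J$, and $\pi_s(\eps)\downarrow\pi_s$ as $\eps\downarrow0$. By regularity the supremum stays bounded, while the product tends to zero. Hence $|\rho_I(y)|\leq o(1)N(\eps)$, uniformly in $y_0<y\leq y_0+\eps$. Together with \eqref{eq:volterra} and \eqref{eq:lower}, this gives $\eta N(\eps)\leq o(1)N(\eps)$, contradicting $0<N(\eps)<\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:threshold}}

Two collections of marginals that generate the same distribution of $(Y,D,X)$ give the same conditional distribution of $Y$ for almost every $x$ and every $d\in\D(x)$. If $\gamma(C_x)<\kappa(x)$ for almost every $x$, they coincide by Lemma \ref{lem:unique}, and together with $C_x$ they determine the distribution of $\beta$ given $X=x$. This proves the first statement, and that (i) implies (ii). Clearly (ii) implies (iii) and (iv).

Suppose that (i) fails. Since $\D(X)$ takes finitely many values, there is a set $\D$ with index $\kappa<\Gamma$ and $\Pr\{\D(X)=\D\}>0$. Take the copula and the two collections of marginals from Lemma \ref{lem:threshold}, and use this copula for every $x$. These marginals satisfy both versions of Assumption \ref{as:floor}. Let one model use the $F_t$ for every $x$, and let the other use the $\wt F_t$ when $\D(x)=\D$ and the $F_t$ otherwise. By Lemma \ref{lem:threshold}(i), the two models generate the same distribution of $(Y,D,X)$. By Lemma \ref{lem:threshold}(ii), for some $d$ they agree on exactly one of $G(\cdot,d)$ and $G(\cdot,0_T)$, and hence on exactly one of $Q(\cdot,d)$ and $Q(\cdot,0_T)$. Thus (iii) and (iv) both fail.\qed

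\subsection*{Proof of Theorem \ref{thm:index}}

Let $|v|=v^{+}+v^{-}$. Condition \eqref{eq:balanced} can be rearranged as
\begin{equation}\label{eq:theta}
|p(d)^{\tr}v|\leq\frac{\Gamma-1}{\Gamma+1}\,p(d)^{\tr}|v|,\qquad d\in\D(x).
\end{equation}

(i) For $\Gamma=1$, \eqref{eq:theta} says that $v$ is in the null space of $E\{p(D)p(D)^{\tr}\mid X=x\}$, which gives the first claim. The second is trivial if $\kappa(x)=\infty$. Otherwise take a $\kappa(x)$-balanced $v$ of Euclidean length one, square \eqref{eq:theta}, and take conditional expectations to obtain $\lambda_{\min}(x)\leq\theta(x)^{2}\lambda_{\max}(x)$.

(ii) If $0_T\notin\D(x)$, then $v=(1,-1,\dots,-1)^{\tr}$ violates \eqref{eq:sign}. If $0_T\in\D(x)$, a vector $v\neq0$ violates \eqref{eq:sign} exactly when $v_0=0$ and every observed regime uses treatments from both or neither of $A=\{t:v_t>0\}$ and $B=\{t:v_t<0\}$.

(iii) We may assume that the bound is less than one. Let $v_0=0$ and let $v_1,\dots,v_T$ be independent symmetric signs. For $\{2\log(2n)/k\}^{1/2}<a<1$, Hoeffding's inequality bounds the probability that $|p(d)^{\tr}v|>a\,p(d)^{\tr}|v|$ for some $d\in\D(x)$ by $2n\exp(-a^{2}k/2)<1$. By \eqref{eq:theta}, $\theta(x)\leq a$ for every such $a$.\qed

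\subsection*{Proof of Theorem \ref{thm:sign}}

If $\kappa(X)=\infty$ with probability one, Lemma \ref{lem:unique} applies at almost every $x$ for every regular $C_X$. Otherwise some $\D$ with finite index has $\Pr\{\D(X)=\D\}>0$. Lemma \ref{lem:threshold} then provides, arbitrarily close to any given copula, a copula with $\gamma(C)<\infty$ and marginals with properties (i) and (ii) of that lemma. This copula is regular, and the argument in the proof of Theorem \ref{thm:threshold} shows that neither kind of treatment effect is identified for it. Hence the distribution of $\beta$ given $X$ is not identified either.\qed

\subsection*{Proof of Theorem \ref{thm:exclusive}}

Suppose that conditional nonsingularity holds. Then $0_T\in\D(x)$ for almost every $x$. In the second case this is assumed, and with mutually exclusive treatments it holds because full rank requires all $T+1$ possible regimes. If some $v\neq0$ violated \eqref{eq:sign}, we would have $v_0=0$, and each observed set would contain either no nonzero component of $v$ or exactly one of each sign. The vector of signs of $v$ would then be orthogonal to $p(d)$ for every $d\in\D(x)$, contradicting nonsingularity. So $\kappa(X)=\infty$ with probability one, and Theorem \ref{thm:sign} applies.

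Conversely, if conditional nonsingularity fails, there are $\D$ with $\Pr\{\D(X)=\D\}>0$ and $v\neq0$ with $p(d)^{\tr}v=0$ for all $d\in\D$. As in the proof of Theorem 1 of \citet{NS}, shift the coefficients along this null vector, replacing $\beta$ by $\beta+v\one\{\D(X)=\D\}$. This preserves the copula, Assumption \ref{as:floor} and the outcome, but changes the distribution of $\beta$ given $X$.\qed

\subsection*{Proof of Theorem \ref{thm:nofloor}}

If $\Pr(D=d\mid X)>0$ with probability one, then $G(y,d)=E\{\Pr(Y\leq y\mid D=d,X)\}$ by Assumption \ref{as:copula}. Otherwise, take the copula and marginals of Lemma \ref{lem:nofloor}. Let one model use the $F_t$ for every $x$, and let the other use the $\wt F_t$ when $d\notin\D(x)$ and the $F_t$ otherwise. The two models generate the same distribution of $(Y,D,X)$ and give different functions $G(\cdot,d)$.\qed

\end{document}
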